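# Denoising Based Global Algorithm for Bilevel Hyperparameter Selection Problems with Gaussian Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms that tune many hyperparameters without lower-level strong convexity (LLSC) and smoothness (LLS) typically guarantee only stationarity. Global selection is NP-hard in the worst case, even for the Lasso. We show that for least squares with Gaussian design, it can be done with a single training run. For arbitrary convex regularizers and approximately known feature covariance, our Denoising Based Selection algorithm (DBS) reduces the bilevel program to searching among the projections of given vectors. For norm regularizers on uncorrelated feature groups, as in the sparse group lasso, this search takes time polynomial in both the number $J$ of hyperparameters and $1/\epsilon$. The returned model solves the lower level exactly. Its validation and test errors are within $\epsilon$ of the best attained by any hyperparameters that do not interpolate the training data. For fixed accuracy and noise level, with $n$ samples and $p$ features, $J$ may be of order $n/\log\log p$. We also prove that the test error guarantee requires $J=O(n)$, and that any constant correlation between groups makes sufficiently accurate selection NP-hard.

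## 1. Introduction

A regression model with grouped features can have one regularization weight per group, and hence hundreds of weights. Their purpose is to make the test error small. The usual way to choose them is to solve the bilevel program (BLP)

$$
\min_{x\in\mathbb R^p,\ \lambda\in\mathbb R^J_+} L(x)\quad\text{s.t.}\quad x\in\arg\min_{x'}\Big\{l(x')^2+\sum_{i=1}^J\lambda_iP_i(x')\Big\}. \tag{1}
$$

The $P_i$ are convex regularizers. The training data $(A,b)$ have $n$ rows, the validation data $(A',b')$ have $m$ rows, and

$$
l(x)=\|b-Ax\|/\sqrt n,\qquad L(x)=\|b'-A'x\|/\sqrt m .
$$

The lower-level (LL) problem is usually non-smooth, and it need not be strongly convex when $p>n$. Table 1 lists examples.

**Table 1.** Regularizers covered by the polynomial-time result. The $j$th of $M$ groups is $x^{(j)}$.

| Model | Norms that are tuned | $J$ |
|---|---|---|
| group lasso, group ridge | each $\lVert x^{(j)}\rVert_2$ | $M$ |
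| sparse group lasso | each $\lVert x^{(j)}\rVert_2$, and $\lVert x\rVert_1$ | $M+1$ |
| group-wise elastic net | each $\lVert x^{(j)}\rVert_1$ and $\lVert x^{(j)}\rVert_2$ | $2M$ |
| low-rank plus group-sparse regression | $\lVert x^{(1)}\rVert_*$, and $\lVert x^{(j)}\rVert_2$ for $j>1$ | $M$ |

### 1.1. Related Work

Implicit differentiation (Feng & Simon, 2018) and value function methods (Gao et al., 2022; 2023; Ye et al., 2023) handle many hyperparameters, but they are local methods. Our starting point is Gao et al. (2022). They replace the weights in (1) by constraint radii, and prove that their algorithm VF-iDCA converges to a stationary point under conditions that include bounded penalty parameters.

Global guarantees are more limited. Sharma (2026) proves NP-hardness for a single Lasso parameter. Ndiaye et al. (2019) certify a one-dimensional grid search under strong convexity. Feng & Simon (2019) bound the statistical cost of many hyperparameters, assuming that the validation error has been minimized. For random designs, asymptotically optimal tuning is known for the Lasso (Mousavi et al., 2018). It is also known for ridge regression with random effects and a fixed number of groups, where general covariances are allowed (Ignatiadis & Lolas, 2020).

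Our proofs use tools from high-dimensional statistics. Gaussian comparison (Gordon, 1988; Thrampoulidis et al., 2015) relates constrained least squares to a denoising problem. Han (2023) makes this relation exact for one convex set containing the true coefficients. Lemma 3.3(a) adapts monotonicity properties used there to sets that need not contain them.

The first phase of our algorithm is a form of approximate message passing, or AMP (Donoho et al., 2009; Berthier et al., 2020). Tuning AMP greedily at each step is an idea of Mousavi et al. (2018). Celentano & Montanari (2022) show that optimal AMP dominates broad classes of convex estimators asymptotically. We analyze this phase by Gaussian conditioning (Bolthausen, 2014; Bayati & Montanari, 2011), which has finite-sample versions in Li & Wei (2024) and Reeves (2025). We also borrow plane rotations from LSQR (Paige & Saunders, 1982), a counting argument for reusing validation data (Blum & Hardt, 2015), and knapsack rounding (Ibarra & Kim, 1975).

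### 1.2. Our Motivations and Contributions

Local optimality says little about prediction. With norm regularizers, the zero model is a local solution of (1) for all large $\lambda$. In the radius formulation with $p<n$, unregularized least squares is a local solution for all large radii. Worst-case hardness, on the other hand, says little about random data such as the Gaussian benchmarks of Gao et al. (2022). We therefore ask whether many non-smooth regularizers can be tuned *globally* on such data.

**Table 2.** Guarantees for hyperparameter selection.

| Method | Data | LL problem | $J$ | Solution quality |
|---|---|---|---|---|
| VF-iDCA | arbitrary | convex | any | stationary |
| Ndiaye et al. | arbitrary | strongly convex | 1 | global |
| Mousavi et al. | Gaussian | Lasso | 1 | global, asymptotic |
| Ignatiadis & Lolas | random effects | ridge | fixed | global, asymptotic |
| DBS | Gaussian | least squares, convex $P_i$ | nearly linear in $n$ | global, finite-sample |

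Our contributions are the following.

- We characterize the global optimal value of the BLP for arbitrary convex regularizers, without LLSC, LLS or sparsity (Theorem 3.1).
- We attain this value to within $\epsilon$, in both validation and test error, using $O(\log(1/\epsilon))$ passes over the data, a search over projections, and one LL solve (Theorem 3.2). For the models in Table 1 with uncorrelated groups, the search is fully polynomial (Theorem 3.3).
- We show that the restrictions on correlation and on $J$ cannot be dropped (Section 4).

## 2. Denoising Based Selection Algorithm

### 2.1. Decoupled Hyperparameters and the Data Model

**Assumption 2.1.** Each $P_i:\mathbb R^p\to\mathbb R_+$ is convex with $P_i(0)=0$, and the origin is their only common zero.

Following Gao et al. (2022), for $r\in\mathbb R^J_+$ let

$$
K(r)=\{x: P_i(x)\le r_i\ \ \forall i\},\qquad v(r)=\min_{K(r)}l,\qquad S(r)=\arg\min_{K(r)}l .
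$$

The sets $K(r)$ are compact and convex. We study

$$
\min_{x\in\mathcal X}L(x),\qquad \mathcal X=\bigcup\{S(r): r\in\mathbb R^J_+,\ v(r)>0\}. \tag{2}
$$

Some condition like $v(r)>0$ is needed. If $p\ge n+m$, then (1) attains $L=0$ at $\lambda=0$ by picking a training interpolator that also fits the validation data.

Every LL solution $x$ of (1) belongs to $S(P(x))$, so it lies in $\mathcal X$ whenever $l(x)>0$. This is automatic if $b\neq0$ and all $\lambda_i>0$. Indeed, if $l(x)=0$, replacing $x$ by $(1-t)x$ costs $t^2l(0)^2$ and saves at least $t\sum_i\lambda_iP_i(x)$, which is a net gain for small $t$.

**Assumption 2.2.** The samples are independent copies of $(a,\langle a,x^\star\rangle+\sigma\xi)$, where $a\sim N(0,\Sigma)$ and $\xi\sim N(0,1)$ are independent and $\Sigma\succ0$. The test error is

$$
\mathcal E(x)=\big(\sigma^2+\|x-x^\star\|_\Sigma^2\big)^{1/2}.
$$

The response is scaled so that $\mathcal E(0)\le1$. A number $\kappa\ge2$ is known with $\sigma^2\ge1/\kappa$ and $m\ge n/\kappa$.

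Throughout, $C$ denotes positive quantities bounded by fixed powers of $\kappa$. Let $C_0$ be a sufficiently large fixed power of $\kappa$. The quantities $C$ do not depend on $C_0$. For an accuracy $\epsilon\in(0,1)$, set

$$
B=12\kappa,\quad \eta=\epsilon^2/C_0,\quad \zeta=\eta/C_0,\quad T=\lceil2\kappa\log(1/\zeta)\rceil,\quad \delta=\zeta/T^2 .
$$

**Assumption 2.3.** A matrix $H$, independent of the data, is known with $(1-\delta)\Sigma\preceq H\preceq(1+\delta)\Sigma$.

### 2.2. Denoising Subproblem and Algorithm

The algorithm searches a finite set of radii, but it will be compared with all of $\mathcal X$.

**Definition 2.1.** Let $0=R_0<\dots<R_{N-1}$ and $\mathcal R=\{R_0,\dots,R_{N-1}\}^J$. For $r\in\mathcal R$, form $r^\downarrow$ by replacing each nonzero entry by its predecessor. We call $\mathcal R$ a *grid* if:

(a) $P_i(x)\le R_{N-1}$ for all $i$ whenever $\|x\|_H\le2B$;

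(b) for all $r\in\mathcal R$ and $x\in K(r)$, some $x'$ satisfies $\|x-x'\|_H\le\delta/(4\sqrt p)$ and $x'/(1+\delta)\in K(r^\downarrow)$.

Grids always exist. The map $K$ is upper semicontinuous, and for $t\in(0,1)$ we have $(1-t)K(r)\subseteq K(r')$ for all $r'\geq 0$ near $r$. So $K$ is uniformly Hausdorff continuous on compact sets, and fine equally spaced levels suffice.

Put $y=A'^\top b'/m$. For $z\in\mathbb R^p$ define

$$
\Pi_r(z)=\arg\min_{x\in K(r)}\Big\{\tfrac12\|x\|_H^2-\langle z,x\rangle\Big\},
$$

$$
Q(x)=L(0)^2-2\langle y,x\rangle+\|x\|_H^2,\qquad D_z(x)=\langle z-y,x\rangle .
$$

The projection $\Pi_r$ acts as a denoiser and does not involve the training matrix. The statistic $Q$ estimates $\mathcal E^2$, and $D_z$ will detect interpolation.

**Definition 2.2.** A *shortlist* for $z$ is a set $\mathcal R(z)\subseteq\mathcal R$ with the following property. For every $r\in\mathcal R$ there is $r'\in\mathcal R(z)$ such that $Q$ and $D_z$ each differ by at most $\delta$ between $\Pi_r(z)$ and $\Pi_{r'}(z)$.

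The whole grid is a shortlist, and Section 3.3 constructs shortlists of polynomial size. Below, $[\cdot]$ rounds to the nearest multiple of $\delta$. All free choices follow fixed measurable rules.

**Algorithm 1 (DBS).**

1. Set $x^0=0$, $V_0=\{0\}$, $s_0=[L(0)]$, $u_0=\rho^0=b/\|b\|$ and $\bar k=\min\{T,p\}$. At every stage write
$$z^k=Hx^k+s_kA^\top\rho^k/\sqrt n .$$
2. For $k=0,\dots,\bar k-1$:
   - Choose $r^{k+1}\in\mathcal R(z^k)$ minimizing $Q(\Pi_r(z^k))$.
   - Orthonormalize $\Pi_{r^{k+1}}(z^k)$ against $V_k$ in the $H$ inner product to get $w_{k+1}$. If it lies in $V_k$, take any $H$-unit vector $H$-orthogonal to $V_k$. Set $V_{k+1}=V_k+\mathbb Rw_{k+1}$.
   - Orthonormalize $Aw_{k+1}$ against $u_0,\dots,u_k$ to get $u_{k+1}$.
   - With $c_{k+1}=[\langle y,w_{k+1}\rangle]$, set
$$
x^{k+1}=x^k+c_{k+1}w_{k+1},\quad s_{k+1}=\sqrt{s_k^2-c_{k+1}^2},\quad \rho^{k+1}=\frac{s_{k+1}\rho^k-c_{k+1}u_{k+1}}{s_k}.
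$$
3. Take a unit vector $u\perp u_0,\dots,u_{\bar k}$. For the levels $s=s_{\bar k},s_{\bar k}+\delta,\dots$ not exceeding $2$, let
$$z(s)=z^{\bar k}+\sqrt{s^2-s_{\bar k}^2}\;A^\top u/\sqrt n .$$
4. Find the smallest level $s$ at which some $\hat r\in\mathcal R(z(s))$ gives a point $x=\Pi_{\hat r}(z(s))$ with
$$|Q(x)-s^2|\le\eta,\qquad D_{z(s)}(x)\le s^2-2\eta. \tag{3}$$
5. Solve the LL problem at $\hat r$ and return $\hat x\in S(\hat r)$.

The algorithm aborts if a step is undefined. The solver in Step 5 sees only $\hat r$ and the training data.

**Remark 1.** Suppose $\Sigma=I$. Then $z^k$ is close to $x^\star$ plus Gaussian noise of variance $s_k^2/n$ per coordinate. Step 2 drives $s_k$ down to the best attainable test error, or below it. Step 3 adds noise back. Step 4 finds radii whose LL solution has test error about $s$ and positive training error.

## 3. Theoretical Investigations

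In this section Assumptions 2.1–2.3 hold, $\mathcal R$ is a grid, and

$$
n\ \ge\ C_0T\delta^{-2}\big(J\log N+\log(1/\delta)\big). \tag{4}
$$

For fixed $\kappa$, this asks for $\epsilon^{-4}J\log N$ samples, up to powers of $\log(1/\epsilon)$. All statements about the data hold together on a *good event* of probability at least $1-\exp(-n\delta^2/C_0)$.

The problem and the algorithm are invariant under linear changes of variables. In Sections 3.1 and 3.2 we therefore take $\Sigma=I$, so that $\|H-I\|\le\delta$ and $\|x^\star\|\le1$.

### 3.1. Global Optimal Value of the Decoupled BLP

Let $\bar K(r)=K(r)\cap\{\mathcal E\le B\}$. For $\gamma\in\mathbb R^p$, define a surrogate LL problem by

$$
\ell_\gamma(x)=\mathcal E(x)-\langle\gamma,x\rangle,\qquad x_r(\gamma)=\arg\min_{\bar K(r)}\ell_\gamma .
$$

Since $\nabla^2\mathcal E\succeq\sigma^2\mathcal E^{-3}I$, the surrogate is $\mu$-strongly convex on $\bar K(r)$ with $\mu=1/(\kappa B^3)$. In particular, $x_r(\gamma)$ is $1/\mu$-Lipschitz in $\gamma$. For $\gamma\sim N(0,I/n)$ set

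$$
\tau(r)=\mathbb E\,\mathcal E(x_r(\gamma)),\qquad \nu(r)=\mathbb E\,\ell_\gamma(x_r(\gamma)),
$$

$$
\tau^*=\min\{\tau(r):r\in\mathcal R,\ \nu(r)\ge4\kappa\eta\}.
$$

Because $\tau(0)=\nu(0)=\mathcal E(0)$, we have $\sigma\le\tau^*\le1$. Also $\nu(r)\le1$ for all $r$. The first lemma shows that $\nu$ and $\tau$ predict the training and test errors.

**Lemma 3.1.** On the good event, for all $r\in\mathcal R$ and $x\in\bar K(r)$:

(a) $\min_{\bar K(r)}l\le(\nu(r)+C\delta)_+$;

(b) $l(x)\ge\nu(r)-C\delta+\sqrt\delta\,|\mathcal E(x)-\tau(r)|$;

(c) if $\nu(r)\ge-1$, then $l(x)\ge\nu(r)-C\delta+\sqrt\delta\,(\tau(r)-L(x))$;

(d) if $\nu(r)\ge-1$ and $\mathcal E(x)=B$, then $l(x)+L(x)>4$.

These inequalities apply to approximate LL solutions as well as exact ones. We can therefore pass from the grid to all radii by comparing optimal values, with no Lipschitz property of $S(r)$.

**Lemma 3.2.** Let $r\in\mathcal R$.

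(a) If $\nu(r^\downarrow)\ge-1$, then $\nu(r)\ge\nu(r^\downarrow)-3\delta$.

(b) If $\nu(r)\ge-\eta$, then $\tau^*\le\tau(r)+C\sqrt\eta$.

**Theorem 3.1 (Global optimal value).** On the good event:

(a) every $x\in\mathcal X$ satisfies $\min\{L(x),\mathcal E(x)\}\ge\tau^*-C\sqrt\eta$;

(b) if $r\in\mathcal R$, $\nu(r)\ge\eta/4$ and $\tau(r)\le3$, then $v(r)>0$, and the solver's point $x\in S(r)$ satisfies $\max\{L(x),\mathcal E(x)\}\le\tau(r)+C\sqrt\delta$.

Hence $\inf_{\mathcal X}L$ and $\inf_{\mathcal X}\mathcal E$ are both within $C\sqrt\eta$ of $\tau^*$.

### 3.2. Convergence Towards Global Solutions

We next connect the surrogate with denoising. Write $\operatorname{proj}_r$ for the Euclidean projection onto $K(r)$.

**Lemma 3.3.** Fix $r$ and $\gamma$, and let $t=\mathcal E(x_r(\gamma))$.

(a) Suppose $t<B$. For $s>0$ let $X(s)=\operatorname{proj}_r(x^\star+s\gamma)$. Then $\mathcal E(X(s))$ lies between $s$ and $t$, and
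$$\mathcal E(X(s))^2\le t^2+(1-\sigma^2/t^2)(s^2-t^2)_+ .$$

(b) Let $s\in[\sigma/2,2]$ and $x=\operatorname{proj}_r(x^\star+s\gamma+\Delta)$. If $\chi:=\|\Delta\|+|\mathcal E(x)-s|\le1$, then
$$|t-s|\le C\chi,\qquad \ell_\gamma(x)-\ell_\gamma(x_r(\gamma))\le C\chi^2 .$$

Call $\gamma$ *typical* if, for all $r\in\mathcal R$,

$$
|\mathcal E(x_r(\gamma))-\tau(r)|\le\delta\quad\text{and}\quad|\ell_\gamma(x_r(\gamma))-\nu(r)|\le\delta .
$$

The algorithm reuses both data sets at every step. The next lemma shows that it nevertheless always sees typical noise.

**Lemma 3.4.** On the good event, Steps 1–3 are well defined and $|s_k-\min_{V_k}\mathcal E|\le C\zeta$. Let $(z,s)$ be any of the pairs $(z^k,s_k)$ or $(z(s),s)$. There is a typical $\gamma$ such that, for every $r\in\mathcal R$, the point $x=\Pi_r(z)$ satisfies

$$
x=\operatorname{proj}_r(x^\star+s\gamma+\Delta)\quad\text{for some }\Delta\text{ with }\|\Delta\|\le C\zeta+\delta\|x\|, \tag{5}
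$$

$$
|Q(x)-\mathcal E(x)^2|\le\delta(1+\|x\|)^2,\qquad |D_z(x)-s\langle\gamma,x\rangle|\le C\zeta\|x\|. \tag{6}
$$

This leads to the main result.

**Theorem 3.2 (Global optimality).** Under Assumptions 2.1–2.3 and (4), with probability at least $1-\exp(-n\delta^2/C_0)$, DBS returns a point $\hat x\in\mathcal X$ such that

$$
\max\{L(\hat x),\mathcal E(\hat x)\}\ \le\ \min\{L(x),\mathcal E(x)\}+\epsilon\qquad\text{for every }x\in\mathcal X .
$$

It solves one LL problem. Otherwise it uses the data matrices only in $2T+2$ matrix–vector products with $A$ or $A^\top$ and one with $A'^\top$.

### 3.3. Polynomial Running Time in Applications

**Definition 3.1.** The regularizers are *grouped* if the coordinates are partitioned into $M$ groups, $H$ is block diagonal for this partition, and the $P_i$ consist of:

- at most $J_0$ norms on each group $j$, each lying between $\Lambda^{-1}\|x^{(j)}\|_H$ and $\Lambda\|x^{(j)}\|_H$;
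- possibly one shared norm $P_0(x)=\sum_jP_{0,j}(x^{(j)})$, lying between $\Lambda^{-1}\|x\|_H$ and $\Lambda\|x\|_H$.

For $H=I$, all the models in Table 1 are grouped with $J_0\le2$ and $\Lambda\le\sqrt p$. Squaring a norm, as in ridge regression, does not change $\mathcal X$.

**Proposition 3.1.** Grouped regularizers have a grid with $N=O(\delta^{-1}\log(\kappa\Lambda pJ/\delta))$. Let $Z=\max\{1,\|y\|_{H^{-1}},\|z\|_{H^{-1}}\}$. A shortlist for $z$ can be computed with $\operatorname{poly}(M,N^{J_0},\Lambda,Z,1/\delta)$ arithmetic operations and strongly convex programs on single groups. Its size obeys the same bound.

**Theorem 3.3.** Suppose that the regularizers in Theorem 3.2 are grouped, with $J_0$ fixed. On the good event, DBS with the grid and shortlists of Proposition 3.1 needs one LL solve and $\operatorname{poly}(n,m,p,\Lambda,\kappa,1/\epsilon)$ arithmetic operations and proximal evaluations. Moreover, $(\hat x,\hat\lambda)$ is feasible for BLP (1) for some $\hat\lambda\in\mathbb R_+^J$. Its validation and test errors exceed by at most $\epsilon$ those of every feasible $(x,\lambda)$ with $l(x)>0$.

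For fixed $\kappa$ and $\epsilon$, and $\Lambda$ polynomial in $p$, condition (4) allows $J$ of order $n/\log\log p$.

**Remark 2.** If the groups are uncorrelated and have size at most $p_0$, the covariance need not be known. By the standard Gaussian covariance bound, the block sample covariance of $O(\delta^{-2}(p_0+\log(M/\beta)))$ further feature vectors satisfies Assumption 2.3 with probability $1-\beta$. These vectors need no labels.

## 4. Limits of Extension to General Settings

Since $H$ only has to approximate $\Sigma$, Theorem 3.3 tolerates weak correlation between groups. Correlation of size $\theta$ in operator norm allows an accuracy of order $\sqrt\theta$, up to logarithms. Some such loss is unavoidable.

**Theorem 4.1.** There is an absolute constant $c_0>0$ with the following property. Fix a rational $\theta\in(0,1/9]$ and an integer $q\ge2$. Consider instances satisfying Assumptions 2.1 and 2.2 with $\kappa=2$, one norm per group, $m=n\ge J^q$, and a known covariance with $\|\Sigma-I\|\le3\theta$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm finds, with probability at least $3/4$ on every such instance, radii whose LL solution satisfies $L\le\inf_{\mathcal X}L+c_0\theta$. The same holds with $\mathcal E$ in place of $L$.

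The bound on $J$ is optimal up to the factor $\log\log p$.

**Proposition 4.1.** There is an absolute constant $C_1$ such that the following holds for all large $n$. Let $m=n$, $J=p\ge C_1n$, $P_i(x)=|x_i|$, $\Sigma=I$ and $\sigma^2=1/2$. For every estimator $\hat x$ there is an $x^\star$ with $\|x^\star\|^2=1/2$ such that $\mathcal E(\hat x)>\inf_{\mathcal X}\mathcal E+0.04$ with probability at least $1/2$.

## 5. Conclusion

Under Gaussian design, bilevel selection of convex regularizers reduces to selection among denoisers. For uncorrelated groups, this gives global optimality in polynomial time with nearly as many hyperparameters as samples, and without LLSC or LLS.

The results concern squared loss, a single validation split and additive error. We have not optimized the constants, and we make no claim about practical speed. Non-Gaussian designs, the hinge loss, and the gap between $\theta$ and $\sqrt\theta$ in Section 4 remain open.

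## A. Detailed Proofs

Call an event *likely* if it fails with probability at most $Ce^{-n\delta^2/C}$. The good event is the intersection of the likely events named in this preamble and in A.1–A.7. There are at most $(CN^J/\delta)^{T+4}$ of them, so (4) gives the stated probability when $C_0$ is large. They include

$$
l(0)\le2,\quad |L(0)^2-\mathcal E(0)^2|\le\delta,\quad \|A\|\le2\sqrt n+\sqrt p,\quad \|A'\|\le2\sqrt m+\sqrt p .
$$

Let $G=[A,\xi]$, where $\xi$ is the standardized training noise, and define $G'$ likewise. Both matrices have independent standard normal entries. With $e(x)=(x^\star-x,\sigma)\in\mathbb R^{p+1}$,

$$
b-Ax=Ge(x),\qquad b'-A'x=G'e(x),\qquad \mathcal E(x)=\|e(x)\| .
$$

### A.1. Proof of Lemma 3.1

We use Gordon's inequality in the form given by Thrampoulidis et al. (2015). Let a matrix $\mathbf G$ and vectors $g,h$ have independent standard normal entries. For compact sets $X,Y$, continuous $\psi$ and real $c$,

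$$
\Pr\Big[\min_{e\in X}\max_{u\in Y}\{u^\top\mathbf Ge+\psi(e,u)\}<c\Big]\le2\Pr\Big[\min_{e\in X}\max_{u\in Y}\{\|e\|\langle h,u\rangle+\|u\|\langle g,e\rangle+\psi(e,u)\}\le c\Big].
$$

The sets need not be convex.

**(a)** Apply the inequality to $-G^\top$, minimizing over unit vectors $u$ and maximizing over $e\in e(\bar K(r))$. After changing the sign of $g$, the auxiliary value is at least

$$
-\min_{x\in\bar K(r)}\{\|h\|\mathcal E(x)+\langle g,e(x)\rangle\},\qquad h\in\mathbb R^n,\ g\in\mathbb R^{p+1}.
$$

Let $\gamma$ be the first $p$ coordinates of $g/\sqrt n$. Then $\langle g,e(x)\rangle/\sqrt n=\langle g,e(0)\rangle/\sqrt n-\langle\gamma,x\rangle$. The function $\min_{\bar K(r)}\ell_\gamma$ is $(B+1)$-Lipschitz in $\gamma$. By Gaussian concentration, it is likely that this minimum, $\|h\|/\sqrt n$ and $\langle g,e(0)\rangle/\sqrt n$ are within $\delta$ of $\nu(r)$, $1$ and $0$. So it is likely that

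$$
\max_{\|u\|=1}\min_{x\in\bar K(r)}u^\top Ge(x)\le\sqrt n\,(\nu(r)+C\delta).
$$

By the minimax theorem over $\|u\|\le1$, the positive part of the left side equals $\sqrt n\min_{\bar K(r)}l$.

**A general lower bound.** Fix $\theta\in[0,1]$, $|\beta|\le1$ and a nonempty compact $X\subseteq\bar K(r)$. Apply Gordon's inequality to $G$ stacked on $G'$, with the set $e(X)$, with $\psi=\beta\|e\|$, and with

$$
Y=\{(u,u'):\|u\|=n^{-1/2},\ \|u'\|=\theta m^{-1/2}\}.
$$

Put $c_\theta=\sqrt{1+\theta^2n/m}\le1+\kappa\theta^2/2$. After maximizing over $Y$, the auxiliary objective is

$$
\big(\|h\|/\sqrt n+\theta\|h'\|/\sqrt m+\beta\big)\mathcal E(x)+c_\theta\langle g,e(x)\rangle/\sqrt n .
$$

The same concentration argument shows that it is likely that

$$
\min_X\{l+\theta L+\beta\mathcal E\}\ \ge\ \mathbb E\min_{x\in X}\{(1+\theta+\beta)\mathcal E(x)-c_\theta\langle\gamma,x\rangle\}-C\delta. \tag{7}
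$$

Also, $\ell_\gamma(x)\ge\ell_\gamma(x_r(\gamma))+\frac\mu2\|x-x_r(\gamma)\|^2$ on $\bar K(r)$, and $\mathcal E$ is 1-Lipschitz. Hence, for every real $\beta'$,

$$
\mathbb E\min_{\bar K(r)}\{\ell_\gamma+\beta'\mathcal E\}\ge\nu(r)+\beta'\tau(r)-\beta'^2/(2\mu). \tag{8}
$$

**(b)** Use (7) and (8) with $X=\bar K(r)$, $\theta=0$ and $\beta=\beta'=\pm\sqrt\delta$.

**(c)** Take $X=\bar K(r)$, $\theta=\sqrt\delta$ and $\beta=0$. The function on the right of (7) is $c_\theta(\ell_\gamma+\beta'\mathcal E)$ with $\beta'=(1+\theta)/c_\theta-1$. Both $c_\theta-1$ and $|\beta'-\sqrt\delta|$ are at most $\kappa\delta$. Since $|\nu(r)|\le1$ and $\tau(r)\le B$, (8) gives $l+\sqrt\delta L\ge\nu(r)+\sqrt\delta\,\tau(r)-C\delta$.

**(d)** Take $X=\bar K(r)\cap\{\mathcal E=B\}$, $\theta=1/\kappa$ and $\beta=0$. Here $\mathbb E\max_X\langle\gamma,x\rangle\le B-\nu(r)\le B+1$. So the right side of (7) is at least

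$$
(1+\tfrac1\kappa)B-(1+\tfrac1{2\kappa})(B+1)-C\delta=5-\tfrac1{2\kappa}-C\delta>4 .\qquad\blacksquare
$$

### A.2. Proof of Lemma 3.2

**(a)** Take $x=x_r(\gamma)$, let $x'$ be as in Definition 2.1(b), and put $x''=x'/(1+\delta)$. Then $\|x-x'\|\le\delta/(2\sqrt p)$. The point $x''$ is a convex combination of $x'$ and $0$, so $\mathcal E(x'')\le(B+2\delta)/(1+\delta)\le B$. Thus $x''\in\bar K(r^\downarrow)$. Convexity also gives

$$
(1+\delta)\ell_\gamma(x'')\le\ell_\gamma(x)+(1+\|\gamma\|)\frac{\delta}{2\sqrt p}+\delta .
$$

Since $\mathbb E\|\gamma\|\le\sqrt p$, we obtain $(1+\delta)\nu(r^\downarrow)\le\nu(r)+2\delta$, which implies (a).

**(b)** The sequence $r,r^\downarrow,r^{\downarrow\downarrow},\dots$ reaches $0$, and $\nu(0)\ge\sigma\ge4\kappa\eta$. Let $r'$ be its first term with $\nu(r')\ge4\kappa\eta$. If $r'=r$, we are done. Otherwise (a) gives $\nu(r')\le4\kappa\eta+3\delta$. Since $\bar K(r')\subseteq\bar K(r)$, strong convexity yields

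$$
\tfrac\mu2\,\mathbb E\|x_{r'}(\gamma)-x_r(\gamma)\|^2\le\nu(r')-\nu(r)\le C\eta .
$$

Hence $\tau^*\le\tau(r')\le\tau(r)+C\sqrt\eta$. ∎

### A.3. Proof of Theorem 3.1

**(a)** Let $x\in S(r)$ with $v(r)>0$. Cap the entries of $r$ at $R_{N-1}$ and round them up to get $r^+\in\mathcal R$. Put $r^-=(r^+)^\downarrow$. By Definition 2.1(a), $\bar K(r^-)\subseteq\bar K(r)\subseteq\bar K(r^+)$. Lemma 3.1(a) gives

$$
0<l(x)\le(\nu(r^-)+C\delta)_+ .
$$

So $\nu(r^-)>-C\delta$. Lemma 3.2(a) then gives $\nu(r^+)\ge-C\delta\ge-\eta$ and $l(x)\le\nu(r^+)+C\delta$.

Suppose $\mathcal E(x)\le B$. Lemma 3.1(b,c) at $r^+$ gives $\min\{L(x),\mathcal E(x)\}\ge\tau(r^+)-C\sqrt\delta$, and Lemma 3.2(b) completes this case.

Suppose $\mathcal E(x)>B$. The segment $[0,x]$ contains a point $x'\in\bar K(r^+)$ with $\mathcal E(x')=B$. By convexity, $l(x')\le l(0)\le2$, so Lemma 3.1(d) gives $L(x')>2$. Since $L(0)\le2$, convexity gives $L(x)>2$. Both errors of $x$ therefore exceed $\tau^*$.

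**(b)** Let $\bar x$ minimize $l$ on $\bar K(r)$, and let $x\in S(r)$. By Lemma 3.1(a) and convexity, $l\le\nu(r)+C\delta$ on the segment $[\bar x,x]$. By Lemma 3.1(b), each point of this segment that lies in $\bar K(r)$ has $\mathcal E\le\tau(r)+C\sqrt\delta<B$. By continuity, the segment cannot leave $\bar K(r)$. Hence $\mathcal E(x)\le\tau(r)+C\sqrt\delta$ and $l(x)\ge\nu(r)-C\delta>0$.

For fixed $r$, the solver's point is independent of $G'$. So it is likely that $L(x)\le(1+\delta)\mathcal E(x)$.

The last assertion of the theorem follows by applying (b) to radii attaining $\tau^*$. ∎

### A.4. Proof of Lemma 3.3

Let $\mathcal N(x)$ be the normal cone of $K(r)$ at $x$.

**(a)** As $t<B$, the point $x=x_r(\gamma)$ minimizes $\ell_\gamma$ on $K(r)$. So $\gamma-(x-x^\star)/t\in\mathcal N(x)$, which says that $x=X(t)$.

Write $d(s)=\|X(s)-x^\star\|$. For all $s>0$ we have $\gamma-(X(s)-x^\star)/s\in\mathcal N(X(s))$. Monotonicity of $\mathcal N$ and the Cauchy–Schwarz inequality give

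$$
\big(d(s)-d(s')\big)\big(d(s)/s-d(s')/s'\big)\le0 .
$$

It follows that $d(s)$ is nondecreasing and $d(s)/s$ is nonincreasing. Therefore $\mathcal E(X(s))^2$ lies between $t^2$ and

$$
\sigma^2+(s/t)^2(t^2-\sigma^2)=t^2+(1-\sigma^2/t^2)(s^2-t^2).
$$

The last number lies between $t^2$ and $s^2$. Both claims follow.

**(b)** We have $\mathcal E(x)\le3$, so $x\in\bar K(r)$. Let

$$
w=\Delta/s+(x^\star-x)\big(1/s-1/\mathcal E(x)\big).
$$

Then $\|w\|\le\chi/s$. The optimality condition of the projection reads $w-\nabla\ell_\gamma(x)\in\mathcal N(x)$, so $x=x_r(\gamma+w)$. Thus $\|x-x_r(\gamma)\|\le\|w\|/\mu$, which bounds $|t-s|$. Finally,

$$
\ell_\gamma(x)-\ell_\gamma(x_r(\gamma))\le\langle w,x-x_r(\gamma)\rangle\le\|w\|^2/\mu .\qquad\blacksquare
$$

### A.5. Proof of Lemma 3.4

A *transcript* of length $k\le\bar k$ is a list $(s_0,r^1,c_1,\dots,r^k,c_k)$ with $r^j\in\mathcal R$, with $s_0,c_j\in\delta\mathbb Z\cap[-2,2]$, and with $s_0>(\sum_jc_j^2)^{1/2}$. There are at most $(CN^J/\delta)^{T+1}$ transcripts. If the algorithm takes these values from a fixed transcript, the vectors $x^j,w_j,u_j,\rho^j,z^j$ depend on the training data only. We first analyze every such run, and then the actual one.

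**Step 1: Gaussian structure for a fixed transcript.** Let $f_0,\dots,f_k$ be the Gram–Schmidt orthonormalization of $e(0),(w_1,0),\dots,(w_k,0)$. These vectors are linearly independent because $\sigma>0$. Then $u_0,\dots,u_k$ is the orthonormalization of $Gf_0,\dots,Gf_k$. Let

$$
F_j=\operatorname{span}(f_0,\dots,f_j),\qquad U_j=\operatorname{span}(u_0,\dots,u_j)=GF_j,
$$

with $F_{-1}=U_{-1}=\{0\}$.

We claim that, conditionally on $(Gf_i,G^\top u_i)_{i\le j}$, the compression $G_j:F_j^\perp\to U_j^\perp$ of $G$ is a standard Gaussian matrix. This holds for $j=-1$. Assume it for $j-1$.

The vector $f_j$ is determined by $G^\top u_0,\dots,G^\top u_{j-1}$. The component of $Gf_j$ in $U_{j-1}$ is also determined by the conditioning. The remaining component $G_{j-1}f_j$ is standard Gaussian in $U_{j-1}^\perp$. Its direction is $u_j$, and its length $\chi_j$ has the chi distribution with $n-j$ degrees of freedom.

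The restriction of $G_{j-1}$ to $F_j^\perp$ is independent of $G_{j-1}f_j$. Its row along $u_j$ is therefore a standard Gaussian vector $g_j^\perp\in F_j^\perp$, independent of the remaining block $G_j$. Since $u_j\perp GF_{j-1}$,

$$
G^\top u_j=\chi_jf_j+g_j^\perp .
$$

This proves the claim for $j$.

On an enlarged probability space, add to $g_j^\perp$ an independent standard Gaussian vector in $F_j$, and call the sum $g_j$. Each $g_j$ is $N(0,I_{p+1})$ conditionally on the past, so the $g_j$ are independent. By (4), $T\le n\delta^2/C_0$. Hence for each $j$ it is likely that

$$
\big\|G^\top u_j/\sqrt n-f_j-g_j/\sqrt n\big\|\le\delta. \tag{9}
$$

If $k=\bar k$, the vector $u$ in Step 3 of the algorithm is a function of $u_0,\dots,u_k$ and is orthogonal to $GF_k$. So $G^\top u=G_k^\top u$. The same completion gives a further independent standard Gaussian vector $g'$, and it is likely that $\|G^\top u-g'\|\le\delta\sqrt n$.

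Write $\rho^k=\sum_{j\le k}q_ju_j$. Because $s_{j+1}^2+c_{j+1}^2=s_j^2$, the vector $q$ has unit norm. It is determined by the transcript. Let $\gamma^k$ and $\gamma'$ be the first $p$ coordinates of $\sum_jq_jg_j/\sqrt n$ and $g'/\sqrt n$. For each level $s$, put

$$
\gamma(s)=\Big(s_{\bar k}\gamma^{\bar k}+\sqrt{s^2-s_{\bar k}^2}\,\gamma'\Big)\Big/s .
$$

Both $\gamma^k$ and $\gamma(s)$ have exactly the law $N(0,I/n)$. Each inequality in the definition of a typical vector concerns a $C$-Lipschitz function of $\gamma$. It is therefore likely for each of these vectors.

Finally, if $w$ depends only on the training data, Bernstein's inequality makes it likely that

$$
|\langle y-x^\star,w\rangle|\le\delta\|w\|. \tag{10}
$$

For every transcript, level $s$ and $r\in\mathcal R$, we include (10) for $\Pi_r(z^k)$, for $\Pi_r(z(s))$, and for the direction $w_{k+1}$ that the choice $r^{k+1}=r$ would produce.

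**Step 2: accuracy of the actual run.** Let $\tilde w_1,\tilde w_2,\dots$ be the Euclidean orthonormalization of $w_1,w_2,\dots$. Define

$$
\tilde c_k=\langle x^\star,\tilde w_k\rangle,\qquad \tilde x^k=\sum_{j\le k}\tilde c_j\tilde w_j,\qquad \tilde s_k=\mathcal E(\tilde x^k)=\min_{V_k}\mathcal E .
$$

Then $\tilde s_k\in[\sigma,1]$ and $\tilde s_{k+1}^2=\tilde s_k^2-\tilde c_{k+1}^2$.

For a unit vector $w\in V_{k-1}$, we have $|\langle w,w_k\rangle|=|\langle w,(I-H)w_k\rangle|\le2\delta$. Also $\big|\|w_k\|-1\big|\le\delta$. Hence $\|w_k-\tilde w_k\|\le C\delta$, and (10) gives $|c_k-\tilde c_k|\le C\delta$. These constants do not depend on $k$. Summing, and using $|s_0-\tilde s_0|\le C\delta$, we get

$$
\|x^k-\tilde x^k\|+|s_k^2-\tilde s_k^2|\le CT\delta .
$$

In particular $|c_k|\le2$ and $s_k^2>0$. By induction, the run is well defined and follows a transcript. Moreover $|s_k-\tilde s_k|\le CT\delta\le C\zeta$.

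Let $\omega_k=\sum_jq_jf_j$ and $\tilde\omega_k=e(\tilde x^k)/\tilde s_k$. Both equal $f_0$ at $k=0$. The update of $\rho^k$ gives

$$
\omega_{k+1}=(s_{k+1}\omega_k-c_{k+1}f_{k+1})/s_k .
$$

The space $F_k$ is the orthogonal sum of $V_k\times\{0\}$ and $\mathbb R\tilde\omega_k$. Therefore

$$
(\tilde w_{k+1},0)=(\tilde c_{k+1}\tilde\omega_k+\tilde s_{k+1}f_{k+1})/\tilde s_k .
$$

Substituting this into $e(\tilde x^{k+1})=e(\tilde x^k)-\tilde c_{k+1}(\tilde w_{k+1},0)$ gives

$$
\tilde\omega_{k+1}=(\tilde s_{k+1}\tilde\omega_k-\tilde c_{k+1}f_{k+1})/\tilde s_k .
$$

Since $s_{k+1}/s_k\le1$, each step increases $\|\omega_k-\tilde\omega_k\|$ by at most $CT\delta$. This distance is thus at most $CT^2\delta=C\zeta$.

**Step 3: the denoising vectors.** By (9) and Step 2, $s_kA^\top\rho^k/\sqrt n$ is within $C\zeta$ of $x^\star-\tilde x^k+s_k\gamma^k$. Also $Hx^k$ is within $C\zeta$ of $\tilde x^k$. Adding, we obtain

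$$
\|z-x^\star-s\gamma\|\le C\zeta \tag{11}
$$

for $(z,s,\gamma)=(z^k,s_k,\gamma^k)$. The bound on $G^\top u-g'$ extends (11) to $(z(s),s,\gamma(s))$.

The optimality condition for $x=\Pi_r(z)$ says that $x=\operatorname{proj}_r(z+(I-H)x)$. With (11), this proves (5). Since $\mathcal E(x)^2=\mathcal E(0)^2-2\langle x^\star,x\rangle+\|x\|^2$, (10) gives the first bound in (6). The second follows from (10) and (11). ∎

### A.6. Proof of Theorem 3.2

Work on the good event, and let $r^*$ attain $\tau^*$. We use two consequences of Lemma 3.4.

First, let $x=\Pi_r(z)$ satisfy $Q(x)\le5$. Then (6) and $\mathcal E(x)\ge\|x\|-1$ give $\|x\|\le4$. All errors in (5) and (6) are then at most $C\zeta$.

Second, take $r=r^*$. Typicality gives $|t-\tau^*|\le\delta$ in Lemma 3.3, so $\mathcal E(X(s))\le2$ and $\|X(s)\|\le3$. Projections are nonexpansive, so (5) gives

$$
\|\Pi_{r^*}(z)-X(s)\|\le C\zeta. \tag{12}
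$$

**The noise level reaches $\tau^*$.** We have $\sigma^2/t^2\ge1/(2\kappa)$. By (12), (6) and Lemma 3.3(a),

$$
Q(\Pi_{r^*}(z^k))\le\tau^{*2}+(1-\tfrac1{2\kappa})(\tilde s_k^2-\tau^{*2})_++C\zeta .
$$

The right side is at most $1+C\zeta$. The point chosen in Step 2 has a value of $Q$ at most $\delta$ larger, and it belongs to $V_{k+1}$. Therefore

$$
(\tilde s_{k+1}^2-\tau^{*2})_+\le(1-\tfrac1{2\kappa})(\tilde s_k^2-\tau^{*2})_++C\zeta .
$$

If $\bar k=T$, then $(1-\frac1{2\kappa})^T\le\zeta$ gives $\tilde s_{\bar k}\le\tau^*+C\zeta$. If $\bar k=p$, then $\tilde s_{\bar k}=\sigma\le\tau^*$. In both cases some level $s$ satisfies $|s-\tau^*|\le C\zeta$.

**That level passes the test.** Let $x=\Pi_{r^*}(z(s))$. By (12) and Lemma 3.3(a), $|\mathcal E(x)-s|\le C\zeta$. In particular $x\in\bar K(r^*)$, so $\ell_\gamma(x)\ge\nu(r^*)-\delta\ge4\kappa\eta-\delta$. Using (6) and $\kappa\tau^*\ge1$, we get

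$$
|Q(x)-s^2|\le C\zeta,\qquad D_{z(s)}(x)\le s^2-4\eta+C\zeta .
$$

Since $\eta=C_0\zeta$, the representative of $r^*$ in the shortlist satisfies (3). So Step 4 stops at a level $\hat s\le\tau^*+C\zeta$.

**The selected radii are good.** Let $x=\Pi_{\hat r}(z(\hat s))$. We have $\hat s\in[\sigma/2,2]$ and $Q(x)\le5$. By (3) and (6),

$$
|\mathcal E(x)-\hat s|\le\frac{\eta+C\zeta}{\hat s},\qquad \langle\gamma,x\rangle\le\hat s-\frac{2\eta-C\zeta}{\hat s}.
$$

Thus $\ell_\gamma(x)\ge(\eta-C\zeta)/\hat s\ge\eta/3$. Lemma 3.3(b) applies with $\chi\le C\eta$. With typicality, it gives

$$
\tau(\hat r)\le\tau^*+C\eta,\qquad \nu(\hat r)\ge\eta/3-C\eta^2-\delta\ge\eta/4 .
$$

By Theorem 3.1(b), $\hat x\in\mathcal X$ and $\max\{L(\hat x),\mathcal E(\hat x)\}\le\tau^*+C\sqrt\eta$. Theorem 3.1(a) completes the proof, because $C\sqrt\eta=C\epsilon/\sqrt{C_0}\le\epsilon$. The count of products is immediate from Algorithm 1. ∎

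### A.7. Proofs of Proposition 3.1 and Theorem 3.3

**The grid.** Take $R_1=\delta/(4\Lambda\sqrt{pJ})$ and $R_{i+1}=(1+\delta)R_i$, stopping once $2B\Lambda$ is reached. Definition 2.1(a) is then immediate.

For (b), form $x'$ by zeroing every group that carries a norm with radius at most $R_1$. If the shared norm has such a radius, take $x'=0$. Then $\|x-x'\|_H\le\sqrt J\Lambda R_1=\delta/(4\sqrt p)$, and no regularizer increases. Hence $x'/(1+\delta)\in K(r^\downarrow)$.

**Separating the groups.** Write $r=(r_0,r')$, where $r_0$ is the shared radius. Let $x(\lambda,r')$ minimize $\frac12\|x\|_H^2-\langle z,x\rangle+\lambda P_0(x)$ subject to the group constraints only. This problem splits over the groups.

Testing its optimality condition at $0$ gives $\|x\|_H^2+\lambda P_0(x)\le Z\|x\|_H$. So $\|x\|_H\le Z$, and $x=0$ at $\lambda=\Lambda Z$. Adding the optimality conditions for $\lambda$ and $\lambda'$ gives

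$$
\|x(\lambda,r')-x(\lambda',r')\|_H^2\le(\lambda'-\lambda)\big(P_0(x(\lambda,r'))-P_0(x(\lambda',r'))\big). \tag{13}
$$

In particular $x(\cdot,r')$ is $\Lambda$-Lipschitz. By continuity, there is $\lambda\in[0,\Lambda Z]$ with $P_0(x(\lambda,r'))\le r_0$, and with equality if $\lambda>0$. For this multiplier, $x(\lambda,r')=\Pi_r(z)$.

**The shortlist.** Let $\iota=\delta^2/(200\Lambda Z^3)$. Do the following for each multiple $\lambda'$ of $\iota/\Lambda^2$ in $[0,\Lambda Z]$.

1. For each group and each of its at most $N^{J_0}$ choices of radii, compute its block of $x(\lambda',\cdot)$.
2. Round the block's contributions to $Q-L(0)^2$, $D_z$ and $P_0$ to the nearest multiples of $\iota/M$.
3. By dynamic programming over the groups, keep one choice of $r'$ for each attainable triple of rounded totals.

All partial sums are $O(\Lambda Z^2)$, so there are polynomially many states. The shortlist consists of all retained $r'$, each paired with every grid value of $r_0$. Without a shared norm, use only $\lambda'=0$ and the first two totals, and the result is immediately a shortlist.

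With a shared norm, fix $r=(r_0,r')$ and round its multiplier down to $\lambda'$. This moves the point by at most $\iota$ and changes $P_0$ by at most $\iota$. Let $r''$ be the retained choice with the same rounded totals as $r'$. The three totals of $\bar x=x(\lambda',r'')$ are within $\iota$ of those of $x(\lambda',r')$. Hence $P_0(\bar x)\le r_0+2\iota$, and $P_0(\bar x)\ge r_0-2\iota$ if $\lambda'>0$.

Apply (13) to $\lambda'$ and the multiplier of $(r_0,r'')$. If that multiplier exceeds $\lambda'$, use the upper bound on $P_0(\bar x)$. If it is smaller, use the lower bound. In either case,

$$
\|\bar x-\Pi_{(r_0,r'')}(z)\|_H^2\le2\Lambda Z\iota .
$$

Both $Q$ and $D_z$ are $4Z$-Lipschitz on $\{\|x\|_H\le Z\}$. Their values at $\Pi_r(z)$ and $\Pi_{(r_0,r'')}(z)$ thus differ by at most $5Z\iota+4Z\sqrt{2\Lambda Z\iota}\le\delta$. This proves Proposition 3.1.

**Theorem 3.3.** On the good event, the bounds on $\|A\|$ and $\|A'\|$ give $Z\le C\sqrt p$. DBS needs at most $T+2/\delta+1$ shortlists, which gives the operation count.

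To obtain $\hat\lambda$, discard the groups forced to zero by a zero radius. The origin is a Slater point for the remaining problem of minimizing $l^2$, so KKT multipliers exist. Give each norm with zero radius a weight large enough that its scaled subdifferential at $0$ contains the corresponding block of $-\nabla(l^2)(\hat x)$. Give weight zero to the other norms on discarded groups. Then $\hat x$ satisfies the LL optimality condition of (1).

The comparison with other feasible points follows from Theorem 3.2 and Section 2.1. ∎

### A.8. Proof of Theorem 4.1

The independence number $\alpha$ of a cubic graph is NP-hard to approximate within some constant factor greater than one (Alimonti & Kann, 2000). Let the graph have $M$ vertices and adjacency matrix $W$. Note that $\alpha\ge M/4$.

**Construction.** Fix a small absolute constant $a\le1/4$ and put $a'=a(1-\theta)$. Group $j$ has one signal feature with coefficient $x_j^0$, and $M^q$ noise features with coefficient vector $x_j^1$. Its regularizer is

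$$
P_j(x)=\max\{|x_j^0|,\ \|x_j^1\|/M\}.
$$

The signal features have covariance $\Gamma=I+\theta W$. The noise features are standard normal and independent of everything else. The true signal coefficients are $\sqrt{a/M}\,\Gamma^{-1}\mathbf 1$, and the others are zero.

Choose $\sigma$ so that $\mathcal E(0)=1$. Then $\sigma^2\ge1-a/(1-3\theta)\ge5/8$. Let $m=n=\lceil M^{q+1}/a'\rceil$.

For a vertex set $\mathcal I$, the least value of $\mathcal E^2$ among models supported on its groups is $1-\mathrm g(\mathcal I)$, where $\mathrm g(\mathcal I)=\frac aM\mathbf 1^\top\Gamma_{\mathcal{II}}^{-1}\mathbf 1$. Define

$$
\Phi(\mathcal I)=\frac{1-\mathrm g(\mathcal I)}{1-a'|\mathcal I|/M}.
$$

**The optimal value.** Apply Section 3.1 with $H=\Sigma$ and $\epsilon=c_0\theta$. Since $\|\Sigma-I\|\le1/3$, the levels of A.7 with $\Lambda=2M$ still form a grid, and (4) holds for large $M$. We claim that

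$$
\tau^{*2}=\min_{\mathcal I}\Phi(\mathcal I)+O(\delta)+o(1). \tag{14}
$$

Whitening leaves the noise coordinates unchanged. By concentration, we may fix a typical $\gamma$ whose signal part has norm $o(1)$, and for which $\|\gamma_j^1\|^2=(1+o(1))a'/M$ uniformly in $j$.

For the lower bound, let $x=x_{r^*}(\gamma)$, $t=\mathcal E(x)$ and $\mathcal I=\{j:r_j^*\ge1/M\}$. By A.4, $x=\operatorname{proj}_{r^*}(x^\star+t\gamma)$. The set $K(r^*)$ is a product of a set of signal coefficients and of balls of radii $Mr_j^*$. Hence $x_j^1=t\gamma_j^1$ for $j\in\mathcal I$. The original signal coefficients outside $\mathcal I$ have total norm at most $M^{-1/2}$. So

$$
t^2\ge1-\mathrm g(\mathcal I)+t^2a'|\mathcal I|/M-o(1),
$$

which gives $t^2\ge\Phi(\mathcal I)-o(1)$.

For the upper bound, give the largest grid radius to the groups in an arbitrary set $\mathcal I$, and radius zero to the others. Then $\bar K(r)$ is the intersection of $\{\mathcal E\le B\}$ with a subspace. The projection of $\gamma$ on this subspace has squared norm $\pi=a'|\mathcal I|/M+o(1)$. Minimizing $\ell_\gamma$ directly gives

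$$
\mathcal E(x_r(\gamma))^2=\frac{1-\mathrm g(\mathcal I)}{1-\pi},\qquad \ell_\gamma(x_r(\gamma))=\sqrt{(1-\mathrm g(\mathcal I))(1-\pi)}+o(1)>\tfrac12 .
$$

Typicality now proves (14).

**Recovering $\alpha$.** Let $\mathcal I$ span $d$ edges, and let $W_{\mathcal I}$ be its adjacency matrix. We have

$$
\Gamma_{\mathcal{II}}^{-1}=I-\theta W_{\mathcal I}+\theta^2W_{\mathcal I}\Gamma_{\mathcal{II}}^{-1}W_{\mathcal I},\qquad \|W_{\mathcal I}\mathbf 1\|^2\le6d .
$$

Therefore

$$
\mathbf 1^\top\Gamma_{\mathcal{II}}^{-1}\mathbf 1\le|\mathcal I|-2\theta d+\frac{6\theta^2d}{1-3\theta}\le|\mathcal I|-\theta d .
$$

Since $|\mathcal I|-d\le\alpha$, it follows that $\mathrm g(\mathcal I)-a'|\mathcal I|/M\le a\theta\alpha/M$. Equality holds for a maximum independent set. Thus

$$
\frac\alpha M\le\frac{1-\min\Phi}{a\theta}\le\frac{\alpha}{(1-a)M}.
$$

Take $c_0=a^2$. Sample the data, run the supposed algorithm, and solve the LL problem at its radii to get $x$. Since $p\le n/2$, with high probability no model interpolates and $l^2$ is strongly convex with a constant modulus. So $x$ is unique, and polynomially many bits of precision suffice throughout.

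By Theorem 3.1 and (14), $(1-L(x)^2)/(a\theta)$ is within $O(a)$ of $\alpha/M$, with an absolute implied constant. For small $a$ this implies $\mathrm{NP}\subseteq\mathrm{BPP}$. The argument for $\mathcal E$ is identical, since the reduction knows the model. ∎

### A.9. Proof of Proposition 4.1

Let $k=\lfloor n/10\rfloor$, and take $k$ disjoint blocks of $q$ coordinates each, where $q$ is a large constant. Consider the vectors with one entry $1/\sqrt{2k}$ in each block and zeros elsewhere.

At most $2^kq^{k/2}$ of them differ from a given one in at most $k/2$ blocks. Greedy selection thus gives at least $(\sqrt q/2)^k$ vectors whose pairwise squared distances lie in $[1/2,1]$.

The Kullback–Leibler divergence between the laws of the $2n$ samples under two such vectors is at most $2n$. For large $q$, Fano's inequality gives an $x^\star$ in the family for which $\|\hat x-x^\star\|^2\ge1/8$ with probability at least $3/4$. On that event, $\mathcal E(\hat x)^2\ge5/8$.

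Least squares on the true support belongs to $\mathcal X$ almost surely. Its squared test error converges in probability to $\sigma^2/(1-1/10)=5/9$, uniformly over the family. Finally, $\sqrt{5/8}-\sqrt{5/9}>0.04$. ∎
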